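\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\RAPS}{\textsf{RAPS}}
\newcommand{\Test}{\textsf{Test}}
\newcommand{\Ctr}{\textsf{Center}}
\newcommand{\Rnd}{\textsf{Round}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\textbf{Limited-Memory Derivative-Free Optimization of\\[3pt]
Convex Functions with Multiplicative Noise}}

\vspace{0.15in}
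Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We introduce \RAPS, a randomized method that minimizes a bounded convex
function on the unit ball of $\R^n$ from noisy values and stores only
$O(n\log(n/\epsilon))$ bits, where $\epsilon$ is the target accuracy. Suppose
that the noise is independent, unbiased and multiplicative, with relative
standard deviation at most one, and that the optimal value is zero. Fix
$\alpha\in(0,1)$, let $n$ be large, and let
$\exp(-n^{\alpha/3})\le\epsilon\le n^{-25}$. We prove that (1) \RAPS\ needs
$\exp(O(\sqrt{\log n\,\log(1/\epsilon)}))$ evaluations, with no smoothness or
growth condition on the objective; and (2) for uniform noise of any fixed
relative size, every algorithm with at most $n^{2-\alpha}$ bits needs
$\exp(\Omega(\alpha\sqrt{\log n\,\log(1/\epsilon)}))$ evaluations, even on
quadratics. The limited-memory complexity is thus determined up to the
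constant in the exponent. The upper bound extends to additive noise and to
nonzero optimal values, at an extra cost of
$\mathrm{poly}(n,\log(1/\epsilon))\,\sigma_*^2/\epsilon^2$ evaluations for
bounded noise parameters, where $\sigma_*$ is the noise level at the optimum.
\end{abstract}

\section{Introduction}

We introduce \RAPS, a derivative-free method for noisy convex problems that
uses as much storage as a constant number of iterates. The problem is
\begin{equation}\label{eq:prob}
f^*=\min_{x\in B} f(x),\qquad f(x)=\E_\xi[\tilde f(x;\xi)],
\end{equation}
where $B$ is the Euclidean unit ball of $\R^n$, the function $f$ is convex,
and each evaluation returns $\tilde f(x;\xi)$ for a new, independent $\xi$.
Our main concern is \emph{multiplicative noise},
$\tilde f(x;\xi)=f(x)(1+\nu(\xi))$. When $f^*=0$, as for the residual of a
consistent fitting problem, such noise fades as the iterates improve, and the
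usual statistical obstacle to fast convergence disappears. We ask how fast a
method can then converge if, like random search, it keeps only a few vectors.

Methods for (\ref{eq:prob}) fall into two groups. Random search methods
estimate a derivative along a random direction and step along that direction
\cite{FKM,NS}. They need little storage, and their standard bound for
nonsmooth convex functions with independent noise grows as $\epsilon^{-4}$.
Methods in the second group learn the shape of the level sets
\cite{Agarwal,Belloni,LG,ODG}. They attain the order $\epsilon^{-2}$, which is
optimal for additive noise \cite{Shamir}, but they maintain a matrix or about
$n$ points. Noise that decreases near the optimum has received less attention.
Jebalia et al.\ \cite{JAH} analyze an evolution strategy on the sphere
function, and Belloni et al.\ \cite[Section~7]{Belloni} treat strongly convex
objectives by annealing. Obozov et al.\ \cite{ODG} list the topic among their
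open questions.

Our starting point is the work of Chen and Wild \cite{CW}, who adjusted the
smoothing stepsize of Gaussian random search to additive and to multiplicative
noise. For smooth convex functions, their method \textsf{STARS} needs
$O(n/\epsilon)$ iterations, provided that $\epsilon$ exceeds a positive noise
floor. In their experiments it performed better than this bound and was
insensitive to the noise level. This raises the question of the true limit for
methods with such small storage.

Memory constraints have mostly been studied for exact first-order oracles,
following a question of Woodworth and Srebro \cite{WS}. Marsden et al.\
\cite{MSSV} and Chen and Peng \cite{CP} proved that limited memory costs a
polynomial factor in $n$; see also \cite{MNS}, and \cite{SSV} for regression.
Recursive cutting planes \cite{BJZ} improve on gradient descent in linear
memory when $\epsilon\le e^{-\Omega(n\log n)}$. For feasibility problems with
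a separation oracle, Blanchard \cite{Blanchard} showed that nearly linear
memory forces a fixed power of $1/\epsilon$ queries when
$\epsilon\ge\exp(-n^{o(1)})$; see also \cite{YB}. One might expect a power law
for noisy function values as well.

Our first result shows that the rate is faster. For every continuous convex
$f:B\to[0,1]$ with $f^*=0$, multiplicative noise of bounded relative variance,
and $e^{-n}\le\epsilon\le 1/n$, \RAPS\ (Recomputed Anchor Preconditioners for
Search) uses $O(n\log(1/\epsilon))$ bits and $\exp(O(\Lambda))$ evaluations,
where
\begin{equation}\label{eq:Lambda}
\Lambda=\sqrt{\log n\,\log(1/\epsilon)} .
\end{equation}
This count is at most $n^{O(1/\eta)}\epsilon^{-\eta}$ for every
$\eta\in(0,1]$. Theorem~\ref{thm:upper} gives a general bound that also allows
additive noise and $f^*\ne0$. The main idea is that one well-chosen point can
stand in for a matrix. We compute an \emph{anchor} by minimizing a randomly
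tilted Gaussian smoothing. Finite differences near the anchor then yield a
change of variables that reduces the aspect ratio of a level set from $\Gamma$
to about $\Gamma^{3/4}$. Finding the anchor costs a power of $\Gamma$, but this
is done once. Afterward, the matrix can be recovered from a number of points
that is polynomial in $n$ and $\log\Gamma$.

Our second result is a matching lower bound. For large $n$,
$\exp(-n^{\alpha/3})\le\epsilon\le n^{-25}$, and uniform multiplicative noise
of relative size between $e^{-\Lambda}$ and $1$, every algorithm with
$n^{2-\alpha}$ bits needs $\exp(\Omega(\alpha\Lambda))$ evaluations on convex
quadratics with $f^*=0$ (Theorem~\ref{thm:lower}). In this range, the best
accuracy after $N$ evaluations is therefore
\[
\epsilon=N^{-\Theta(\log N/\log n)} .
\]
Up to constants in the exponent, this rate depends neither on the noise level
nor on smoothness, and it is the same for all memory sizes from a few vectors
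to $n^{2-\alpha}$ bits. With $O(n^2\log(1/\epsilon))$ bits, polynomially many
evaluations in $n$ and $\log(1/\epsilon)$ suffice. The constants in our
exponents are large. We present \RAPS\ as a complexity result and make no
claim about its practical performance.

Section~\ref{sec:prelim} fixes the model and lists the known facts that we
use. Section~\ref{sec:alg} describes \RAPS, and Section~\ref{sec:upper}
analyzes it. Section~\ref{sec:lower} proves the lower bound. The appendix
treats three subroutines that rely on standard techniques.

\section{Limited-Memory Optimization Preliminaries}\label{sec:prelim}

An \emph{algorithm with $M$ bits} has a state in $\{0,1\}^M$, with a fixed
initial value. Each query point is a function of the state. The next state is
a measurable function of the current state and the response, and the output is
a function of the final state. For the lower bound, all these functions may
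also depend on the time and on an unlimited random seed that is independent of
the oracle. For the upper bound, we also count the workspace used between
evaluations, and we count every random bit that is used more than once.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.
Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute. The
\emph{gauge} of a convex body $S$ with $0$ in its interior is
$U(y)=\inf\{r>0:y\in rS\}$. We call $U$ a \emph{$\Gamma$-gauge} if
\[
\|y\|\le U(y)\le\Gamma\|y\|\qquad\forall y\in\R^n .
\]
A $\Gamma$-gauge is convex and $\Gamma$-Lipschitz.

For $q>1$, a point $c$ is \emph{$q$-central} in $S$ if $c+(S-S)/q\subseteq S$.
This notion is affine invariant. If $c$ is $q$-central and $y^*\in S$, then
the contraction $y\mapsto c+(y-y^*)/q$ maps $S$ into itself. Its fixed point
therefore lies in $S$, which means that
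\begin{equation}\label{eq:central}
c\in \tfrac1q\,y^*+\bigl(1-\tfrac1q\bigr)S .
\end{equation}

\subsection{Gaussian Smoothing and Convex Bodies}

For $\mu>0$, let $U_\mu(x)=\E[U(x+\mu u)]$, where $u$ is a standard Gaussian
vector. The next lemma collects the published results that we need.

\begin{lemma}\label{lem:known}
The following statements hold.
\begin{itemize}
\item[(a)] {\rm(\cite{NS} and integration by parts.)} If $U$ is convex and
$\Gamma$-Lipschitz, then $U_\mu$ is smooth and convex,
$U\le U_\mu\le U+\mu\Gamma\sqrt n$, and
\begin{equation}\label{eq:smooth}
\nabla U_\mu(x)=\E\Bigl[\frac{U(x+\mu u)-U(x)}{\mu}\,u\Bigr],\qquad
\mu\nabla^2U_\mu(x)=\E\bigl[u\,\nabla U(x+\mu u)^T\bigr].
\end{equation}
Moreover, $\E\|u\|^p\le(n+p)^{p/2}$ for $p\ge2$.
\item[(b)] {\rm(\cite{Schneider}.)} For a convex body $K=-K$, there is a
centered ellipsoid $\mathcal E$ with
$\mathcal E/\sqrt n\subseteq K\subseteq\mathcal E$. The centroid of any convex
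body is $(n+1)$-central.
\item[(c)] {\rm(\cite{LS}.)} Let $\pi$ be a probability measure with a
continuous log-concave density on a cube of diameter $D$, and let $E$ be a
finite union of boxes in the cube. The integral of the density over the part
of $\partial E$ interior to the cube is at least
$\min\{\pi(E),1-\pi(E)\}/D$.
\item[(d)] {\rm(\cite{LS}.)} Start a lazy reversible finite Markov chain of
conductance $\phi$ at a state of stationary mass $p$. After $k$ steps, its
total variation distance to stationarity is at most $p^{-1/2}(1-\phi^2/2)^k$.
\item[(e)] {\rm(\cite{DS}.)} For $r\le n$, the singular values of an
$r\times n$ standard Gaussian matrix all lie within $\sqrt r+s$ of $\sqrt n$,
except with probability at most $2e^{-s^2/2}$.
\end{itemize}
\end{lemma}

\section{The \RAPS\ Algorithm}\label{sec:alg}

\RAPS\ is stated in Algorithm~\ref{alg:raps}. It requires two assumptions.

\begin{assumption}[Assumption about $f$]\label{ass:f}
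The function $f:B\to[-1,1]$ is convex and continuous.
\end{assumption}

\begin{assumption}[Assumption about the noise]\label{ass:noise}
Different evaluations use independent copies of $\xi$. There are known
constants $\sigma_a,\sigma_r\ge0$ such that, for each $x\in B$, the response
$\tilde f(x;\xi)$ has mean $f(x)$ and standard deviation at most
$\sigma_a+\sigma_r|f(x)|$.
\end{assumption}

Other radii and ranges reduce to these by scaling. The additive and
multiplicative models of \cite{CW} correspond to $\sigma_r=0$ and
$\sigma_a=0$, respectively. For $0<\epsilon\le1/2$, put
\[
\sigma_*=\sigma_a+\sigma_r|f^*|,\qquad
\ell=\log_2(n+1/\epsilon+\sigma_a+\sigma_r).
\]
The algorithm knows neither $f^*$ nor $\sigma_*$. Let $m$ be the smallest
power of two with $m\ge C_0(n+\ell)$, where $C_0$ is a large absolute
constant.

The algorithm has phases $j=0,\dots,J$. Let $\Delta_{J+1}$ be the power of two
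in $(\frac{\epsilon}{16m},\frac{\epsilon}{8m}]$, and set
\begin{equation}\label{eq:sched}
\Theta_j=m^{17+J-j},\qquad \Gamma_j=\Theta_j^8,\qquad
\Delta_j=\Theta_j\Delta_{j+1},
\end{equation}
where $J\ge0$ is the least integer for which $\Delta_0\ge1$. If $J\ge1$, then
minimality gives $m^{17J+J(J-1)/2}<16m/\epsilon$. Hence, in all cases,
\begin{equation}\label{eq:J}
J\le\sqrt{2\log(1/\epsilon)/\log m},\qquad
\sum_{j=0}^J\log\Gamma_j=O(\ell).
\end{equation}
Phase $j$ works in coordinates given by an affine bijection $\Psi_j$. Its
level sets are
\[
S_j(t)=\{y:\ \Psi_j(y)\in B,\ f(\Psi_j(y))\le t\}.
\]
It lowers $t$ by a method of centers, in the spirit of Huard \cite{Huard},
using three subroutines.
\begin{itemize}
\item $\Test(x,t,\tau)$ compares $f(x)$ with $t$. The answer \emph{yes} is
correct if $x\in B$ and $f(x)\le t+\tau$. The answer \emph{no} is correct if
$x\notin B$ or $f(x)\ge t-\tau$.
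\item $\Ctr(S)$ returns an $m$-central point of $S$.
\item $\Rnd(S)$ returns a short record. The record determines a matrix $T$
for which $T^{-1}S$ has a smaller aspect ratio bound than $S$.
\end{itemize}
In phase $j$, the last two are run with the parameter $\Gamma=\Gamma_j$. The
algorithm aborts if a subroutine exceeds the budget stated for it below.

\begin{algorithm}[t]
\caption{(\RAPS: Recomputed Anchor Preconditioners for Search)}
\label{alg:raps}
\begin{algorithmic}[1]
\STATE Set $\Psi_0(y)=2y$, $t_0=2\Delta_0$, $t\gets t_0$, and
$\Delta\gets\Delta_0$.
\FOR{$j=0,\dots,J$}
\STATE Set $c\gets0$.
\WHILE{$\Delta>\Delta_{j+1}$}
\IF{$\Test(\Psi_j(c),t-3\Delta,\Delta)$ answers yes}
\STATE Set $t\gets t-\Delta$, and then $c\gets c+\Ctr(S_j(t)-c)$.
\ELSE
\STATE Set $\Delta\gets\Delta/2$.
\ENDIF
\ENDWHILE
\STATE If $j=J$, return $\Psi_J(c)$.
\STATE Store $c_j=c$, $t_{j+1}=t$, and the record $\Rnd(S_j(t)-c)$. With $T_j$
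the matrix of this record, define $\Psi_{j+1}(y)=\Psi_j(c_j+T_jy)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

No matrix is ever stored. Each entry of $T_j$ is recomputed from new
evaluations whenever it is needed. These evaluations go through $\Psi_j$, so
they recompute entries of $T_0,\dots,T_{j-1}$ in turn. Each phase multiplies
the cost of this recursion by $m^{O(1)}$, while a phase that gains a factor
$\Theta$ in accuracy has its own cost $\Theta^{O(1)}$. Balancing $m^J$ against
$\Theta\approx\epsilon^{-1/J}$ leads to the exponent (\ref{eq:Lambda}).

\section{Additive and Multiplicative Noise: The Upper Bound}\label{sec:upper}

Let $\Gamma\ge m^{10}$ be a power of four with $\log\Gamma=O(\ell)$. A number
is \emph{short} if it has a binary expansion of $O(\log\Gamma)$ digits, and a
vector is short if its coordinates are. The subroutines \Ctr\ and \Rnd\ access
a set only through its gauge $U$. A \emph{reading} of $U$ at a short vector
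$y$ with $\|y\|\le\Gamma^2$ is a short number within $\Gamma^{-30}$ of $U(y)$.
The error is otherwise arbitrary, and it may differ between two readings at
the same point.

\subsection{Noise and Finite Differences}

We first turn noisy evaluations into readings.

\begin{lemma}\label{lem:test}
Let Assumptions~\ref{ass:f} and~\ref{ass:noise} hold, and let $t$, $\tau>0$
and the coordinates of $x$ have $O(\ell)$ binary digits. For any fixed $C$,
$\Test(x,t,\tau)$ can be made correct with probability at least
$1-2^{-C\ell}$, using $O(\ell)$ extra bits and
\[
O\bigl(\ell\,[1+\sigma_r^2+(\sigma_a+\sigma_r|t|)^2/\tau^2]\bigr)
\]
evaluations.
\end{lemma}

\begin{proof}
If $x\notin B$, answer no. Otherwise let $D=|f(x)-t|$. Either answer is
correct if $D\le\tau$, so assume that $D>\tau$. A response then has standard
deviation at most $\theta D$, where
$\theta=\sigma_r+(\sigma_a+\sigma_r|t|)/\tau$. By Chebyshev's inequality, the
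mean of $1+\lceil80\theta^2\rceil$ responses is within $D/2$ of $f(x)$ with
probability at least $19/20$. Round each response to a multiple of $\tau/4$
before adding it to the running sum. By Chebyshev's inequality again, the sum
overflows $O(\ell)$ bits with probability at most $1/20$. Comparing the mean
with $t$ is thus correct with probability at least $9/10$. Take the majority
of $O(\ell)$ such comparisons.
\end{proof}

\begin{lemma}\label{lem:read}
Suppose that $c$ is short, that the gauge $U$ of $S_j(t)-c$ is a
$\Gamma$-gauge, and that
\begin{equation}\label{eq:gap}
t-f(\Psi_j(c))\ge\Delta/m,\qquad t-f^*\le8m\Delta .
\end{equation}
Then a reading of $U$ is obtained from $O(\log\Gamma)$ correct tests at images
of short vectors under $\Psi_j$. Each test takes
$\Gamma^{O(1)}(1+\sigma_r^2+\sigma_*^2/\Delta^2)$ evaluations.
\end{lemma}

\begin{proof}
Let $\kappa=\Gamma^{-35}$ and $\tau=\kappa\Delta/m$, and call
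$\Test(\Psi_j(c+w),t,\tau)$. If the answer is yes, then convexity and
(\ref{eq:gap}) give $c+w/(1+\kappa)\in S_j(t)$, so $U(w)\le1+\kappa$. If
$U(w)<1-\kappa$, they give
$f(\Psi_j(c+w))\le t-(1-U(w))\Delta/m<t-\tau$. Hence the answer no implies
$U(w)\ge1-\kappa$.

To compare $U(y)$ with a trial value $v>0$, take a short $w$ within
$\kappa/\Gamma$ of $y/v$. We learn that $U(y)\le v(1+2\kappa)$ or that
$U(y)\ge v(1-2\kappa)$. Bisecting $[0,\Gamma^3]$ down to length $\Gamma^{-31}$
gives an error of at most $\Gamma^{-31}+2\kappa\Gamma^3\le\Gamma^{-30}$. The
cost follows from Lemma~\ref{lem:test}, because $|t|\le|f^*|+8m\Delta$.
\end{proof}

We now come to the main step. Let $U$ be the $\Gamma$-gauge of a body $S$ in
which $0$ is $m$-central. Then $S\subseteq S-S\subseteq mS$. By
Lemma~\ref{lem:known}(b), there is a symmetric positive definite matrix $W$
with
\begin{equation}\label{eq:W}
\|Wy\|\le U(y)\le m\sqrt n\,\|Wy\|\qquad\forall y\in\R^n.
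\end{equation}
In particular, $W\preceq\Gamma I$. This matrix is used only in the analysis.
Choose the smoothing stepsize $\mu=1/\Gamma$, draw a standard Gaussian vector
$z$, and define the \emph{anchor}
\begin{equation}\label{eq:anchor}
x(z)=\arg\min_x\ \Bigl\{U_\mu(x)+\tfrac12\|\sqrt\Gamma\,x-z\|^2\Bigr\}.
\end{equation}
At an arbitrary point, $U_\mu$ may be almost affine and reveal nearly nothing
about $S$. The next lemma shows that at the anchor it is curved in every
direction in which $S$ is thin.

\begin{lemma}\label{lem:anchor}
Let $H=\nabla^2U_\mu(x(z))$. With probability at least $1-m^{-2}$,
\begin{equation}\label{eq:key}
\|Wy\|^2\le m^4\,\Gamma^{3/2}\bigl(\mu\,y^THy+\|y\|^2\bigr)
\qquad\forall y\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Comparing $x(z)$ with $0$ in (\ref{eq:anchor}) and using
Lemma~\ref{lem:known}(a), we get
\begin{equation}\label{eq:small}
\|Wx(z)\|\le U(x(z))\le\sqrt n+\tfrac12\|z\|^2 .
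\end{equation}
The optimality condition is $\nabla U_\mu(x)+\Gamma x=\sqrt\Gamma z$. Thus
$x(z)$ is smooth, with the bounded Jacobian $\sqrt\Gamma\,(H+\Gamma I)^{-1}$.
Gaussian integration by parts and (\ref{eq:small}) give
\[
\sqrt\Gamma\;\E\tr\bigl(W(H+\Gamma I)^{-1}\bigr)=\E\langle z,Wx(z)\rangle
\le n+\tfrac12(n+3)^{3/2}\le m^2 .
\]
The trace equals that of the positive definite matrix
$(H+\Gamma I)^{-1/2}W(H+\Gamma I)^{-1/2}$. By Markov's inequality, it is at
most $m^4\Gamma^{-1/2}$ with probability at least $1-m^{-2}$. In that case
$W\preceq m^4\Gamma^{-1/2}(H+\Gamma I)$. Combining this with
$W^2\preceq\Gamma W$ proves (\ref{eq:key}).
\end{proof}

Estimating $H$ by sampling takes a power of $\Gamma$ points, which is too many
to repeat inside a recursion. We therefore generate a long list of points from
a short seed, search the list once, and remember the indices of $n$ useful
gradients. Three known devices enter the proof: finite differences at random
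points \cite{LSV}, randomly shifted rounding to make repeated computations
agree \cite{SZ,ILPS}, and barycentric spanners \cite{AK}.

\begin{theorem}\label{thm:round}
Let $U$ be the $\Gamma$-gauge of a body $S$ in which $0$ is $m$-central. There
is a procedure \Rnd\ that uses $\Gamma^{O(1)}$ readings and $O(n\log\Gamma)$
bits and returns a record of $O(n\log\Gamma)$ bits. With probability at least
$1-3m^{-2}$, the record and $U$ determine a matrix $T$ with short entries such
that
\begin{itemize}
\item[(a)] $2\|y\|\le U(Ty)\le m^8\,\Gamma^{3/4}\|y\|$ for all $y\in\R^n$;
\item[(b)] any entry of $T$ can be computed exactly from the record with
$(n\log\Gamma)^{O(1)}$ readings and $O(n\log\Gamma)$ bits, whatever the errors
of these readings are.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the list of points.} Write $x=x(z)$. Lemma~\ref{lem:gd} in the
appendix computes a short $\hat x$ with $\|\hat x-x\|\le\Gamma^{-9}$, except
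with probability $1/\Gamma$. Let $\beta_0,\beta_1$ be uniform on $[0,1)^n$,
independent of each other and of everything so far. With $\Phi$ the normal
distribution function, applied to each coordinate, put
\[
u_k=\Phi^{-1}(\beta_0+k\beta_1\bmod1),\qquad y_k=x+\mu u_k,\qquad
k=1,\dots,\Gamma^3 .
\]
The vectors $u_k$ are standard Gaussian and pairwise independent.

Except with probability $2n/\Gamma$, all arguments of $\Phi^{-1}$ lie in
$[\Gamma^{-4},1-\Gamma^{-4}]$. Within $\Gamma^{-4}/2$ of this interval,
$\Phi^{-1}$ is $O(\Gamma^4)$-Lipschitz. We keep $20\log_2\Gamma$ digits of each
coordinate of $\beta_0$ and $\beta_1$. From these digits, $\hat x$ and $k$, a
deterministic computation then produces a short $\hat y_k$ with
$\|\hat y_k-y_k\|\le\Gamma^{-8}$.

Conditionally on $z$, the matrices $u_k\nabla U(y_k)^T$ are pairwise
independent. They have mean $\mu H$ by (\ref{eq:smooth}), and their expected
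squared Frobenius norm is at most $n\Gamma^2$. By the inequalities of
Chebyshev and Markov, except with probability $n/\Gamma+m^{-2}$,
\begin{equation}\label{eq:emp}
\Bigl\|\Gamma^{-3}\sum_ku_k\nabla U(y_k)^T-\mu H\Bigr\|\le1,\qquad
\Gamma^{-3}\sum_k\|u_k\|\le m^3 .
\end{equation}

\emph{Step 2: repeatable finite differences.} Draw $\omega$ uniformly from the
multiples of $\Gamma^{-5}$ in $[0,1)$. With $s=\Gamma^{-6}$, define
\[
\tilde U(y)=\Gamma^{-7}\lfloor\Gamma^7U(y)+\omega\rfloor,\qquad
g_k=\Bigl(\frac{\tilde U(\hat y_k+se_i)-\tilde U(\hat y_k)}{s}\Bigr)_{i=1}^n .
\]
At most $\Gamma^4$ points $y$ occur here, and they do not depend on $\omega$.
Except with probability $3/\Gamma$, none of the numbers $\Gamma^7U(y)+\omega$
is within $\Gamma^{-5}$ of an integer. In that case every reading at such a
point gives $\tilde U(y)$ exactly. Each coordinate of $g_k$ is then a multiple
of $1/\Gamma$ that can be recovered from two readings.

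To bound the error of $g_k$, let $\varphi$ be convex and $\Gamma$-Lipschitz on
$\R$. The forward difference of $\varphi$ at $r$ differs from $\varphi'(r)$ by
at most $\varphi'(r+s)-\varphi'(r)$, and the integral of this quantity over
$r\in\R$ is at most $2\Gamma s$. Given $z$, the coordinates of $y_k$ are
independent, with densities at most $\Gamma/2$. Hence each exact forward
difference of $U$ at $y_k$ has expected error at most
$\Gamma^2s=\Gamma^{-4}$. Except with probability $n/\Gamma$, the sum of all
$n\Gamma^3$ errors is at most $1$. Replacing $y_k$ by $\hat y_k$ and $U$ by
$\tilde U$ changes each difference by at most $4/\Gamma$. Therefore
\begin{equation}\label{eq:gk}
\|g_k-\nabla U(y_k)\|\le2\qquad\text{for all }k.
\end{equation}
The exceptional events so far, together with that of Lemma~\ref{lem:anchor},
have total probability at most $2m^{-2}+O(n/\Gamma)\le3m^{-2}$. Assume that
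none of them occurs.

\emph{Step 3: the norm defined by the list.} Call the vectors $g_k$ and
$e_1,\dots,e_n$ \emph{candidates}, and let $|y|_*$ be the largest value of
$|\langle g,y\rangle|$ over all candidates $g$. Then
$\|y\|\le\sqrt n\,|y|_*$. By (\ref{eq:emp}) and (\ref{eq:gk}),
\[
\mu\,y^THy+\|y\|^2\le2\|y\|^2+m^3\|y\|\,(|y|_*+2\|y\|)\le m^4|y|_*^2 .
\]
Together with (\ref{eq:W}) and (\ref{eq:key}), this gives
\begin{equation}\label{eq:star1}
U(y)\le m^5\sqrt n\,\Gamma^{3/4}|y|_* .
\end{equation}
In the other direction,
$|\langle\nabla U(y_k),y\rangle|\le\max\{U(y),U(-y)\}\le mU(y)$, because
$-S\subseteq mS$. By (\ref{eq:gk}),
\begin{equation}\label{eq:star2}
|y|_*\le(m+2)\,U(y).
\end{equation}

\emph{Step 4: selecting $n$ candidates.} We maintain an $n\times n$ matrix $G$
whose rows are candidates, and we store only their indices. Start with $G=I$.
As long as replacing one row by a candidate more than doubles $|\det G|$, make
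the replacement. The determinants are computed by applying
Lemma~\ref{lem:det} of the appendix to the integer matrix $\Gamma G$.
Candidates have norm at most $\Gamma+2$, so Hadamard's inequality allows at
most $n\log_2(\Gamma+2)$ replacements.

At termination, Cramer's rule expresses every candidate as a combination of
the rows of $G$ with coefficients in $[-2,2]$. Hence
$\|Gy\|/\sqrt n\le|y|_*\le2\sqrt n\,\|Gy\|$. By (\ref{eq:star1}) and
(\ref{eq:star2}),
\[
3m^{-2}\|Gy\|\le U(y)\le\tfrac12m^6\,\Gamma^{3/4}\|Gy\| .
\]
Let $T$ be $m^2G^{-1}$ with its entries rounded down to multiples of
$\Gamma^{-2}$. Then
$|U(Ty)-U(m^2G^{-1}y)|\le n\|y\|/\Gamma\le\|y\|$, and (a) follows. The entries
of $T$ are short because $\|Ty\|\le U(Ty)$.

The record consists of $\hat x$, the retained digits of $\beta_0$ and
$\beta_1$, the shift $\omega$, and the $n$ indices. An entry of $G^{-1}$ is a
ratio of two determinants, so (b) follows from Step~2 and
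Lemma~\ref{lem:det}.
\end{proof}

\paragraph{Remark:} The procedure does not make $S$ round, and it does not
need to. It is enough to gain a fixed power of $\Gamma$, since the next phase
can spend that gain on lowering the level $t$.

\subsection{Convergence Rate Analysis}

The last ingredient is centering. The following lemma is proved in the
appendix.

\begin{lemma}\label{lem:center}
Let $U$ be the $\Gamma$-gauge of a body $S$. There is a procedure \Ctr\ that
uses $\Gamma^{O(1)}$ readings and $O(n\log\Gamma)$ bits and, with probability
at least $1-1/\Gamma$, returns an $m$-central point of $S$ whose coordinates
are multiples of $\Gamma^{-2}$.
\end{lemma}

We next check that the subroutines are always called under their hypotheses.

\begin{lemma}\label{lem:inv}
Let Assumption~\ref{ass:f} hold. As long as all tests are correct and all
calls of \Ctr\ and \Rnd\ succeed, the following statements hold in phase $j$.
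\begin{itemize}
\item[(a)] Whenever the condition of the while loop is checked,
$\Delta\le t-f^*\le8m\Delta$, and $c$ is $m$-central in $S_j(t)$.
\item[(b)] $(m^{14}\Theta_j^6)^{-1}B\subseteq S_j(t_j)\subseteq\frac12B$.
\item[(c)] Every set passed to \Ctr\ or \Rnd\ has a $\Gamma_j$-gauge and
satisfies (\ref{eq:gap}).
\item[(d)] The loop is executed at most $9m\log_2\Theta_j$ times.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction along the run. Initially $S_0(t_0)=\frac12B$ and
$\Delta_0\le t_0-f^*\le3\Delta_0$, so (a) and (b) hold. Write
$f_c=f(\Psi_j(c))$. Whenever (a) holds, applying (\ref{eq:central}) to a
minimizer gives
\begin{equation}\label{eq:cgap}
t-f_c\ge(t-f^*)/m\ge\Delta/m .
\end{equation}

If the test answers no, then $t-f_c\le4\Delta$. Hence $t-f^*\le4m\Delta$, and
(a) survives the halving of $\Delta$.

If it answers yes, then $f_c\le t-2\Delta$. By convexity, $S_j(t-\Delta)$
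contains $c+\frac12(S_j(t)-c)$. Thus $c$ is $2m$-central in the new level set,
and the new level exceeds $f_c$ by at least $\Delta$. This gives
(\ref{eq:gap}) for the call of \Ctr, and that call restores (a). For the call
of \Rnd, (\ref{eq:gap}) follows from (\ref{eq:cgap}). By (a), each value of
$\Delta$ sees fewer than $8m$ answers yes, which proves (d).

Every level $t$ in the phase satisfies
$t-f^*\ge\Delta_{j+1}\ge(t_j-f^*)/(8m\Theta_j)$. By convexity, $S_j(t)$
contains a translate of $S_j(t_j)/(8m\Theta_j)$. Since $c$ is $2m$-central at
every call, (b) yields
\[
(8m^{16}\Theta_j^7)^{-1}B\subseteq S_j(t)-c\subseteq B .
\]
As $\Theta_j\ge m^{17}$, this completes the proof of (c).

Finally, $S_{j+1}(t_{j+1})=T_j^{-1}(S_j(t_{j+1})-c_j)$ and
$m^8\Gamma_j^{3/4}=m^{14}\Theta_{j+1}^6$. Theorem~\ref{thm:round}(a) therefore
gives (b) for the next phase, and (a) carries over by affine invariance.
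\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:noise} hold, let $0<\epsilon\le1/2$,
and let $\ell$, $m=O(n+\ell)$ and $\sigma_*$ be as in Section~\ref{sec:alg}.
Then \RAPS\ uses $O(n\ell)$ bits. With probability at least $9/10$, it returns
a point $x\in B$ with $f(x)-f^*\le\epsilon$ after at most
\begin{equation}\label{eq:main}
m^C\,\frac{\sigma_*^2}{\epsilon^2}
+(1+\sigma_r^2)\,m^C\exp\Bigl(C\sqrt{\log m\,\log(1/\epsilon)}\Bigr)
\end{equation}
evaluations.
\end{theorem}

\begin{proof}
Suppose first that all tests are correct and all calls succeed. By
Lemma~\ref{lem:inv}(a), the output has value at most
$t\le f^*+8m\Delta_{J+1}\le f^*+\epsilon$.

\emph{Evaluations.} We compute $\Psi_j(y)$ exactly, by performing the updates
$y\gets c_i+T_iy$ for $i=j-1,\dots,0$ and then doubling $y$. Let $E_j$ bound
the number of evaluations that this takes, so that $E_0=0$. By
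Lemmas~\ref{lem:test} and~\ref{lem:read}, a test belonging to phase $j$ takes
at most
\[
F_j=\Gamma_j^{O(1)}\bigl(1+\sigma_r^2+\sigma_*^2/\Delta_{j+1}^2\bigr)
\]
evaluations once its point is known. Since $\log\Gamma_j=O(m)$,
Theorem~\ref{thm:round}(b) gives
\[
E_{j+1}\le m^{O(1)}(E_j+F_j).
\]
Note that the factor here does not grow with $\Gamma_j$. Phase $j$ itself
takes at most $\Gamma_j^{O(1)}(E_j+F_j)$ evaluations. The total is therefore
at most
\[
\sum_{j=0}^J\Gamma_j^{O(1)}\sum_{k=0}^jm^{O(j-k)}F_k .
\]
Put $i=J-k$. By (\ref{eq:sched}), we have $\Gamma_j\le\Gamma_k=m^{O(1+i)}$ for
$j\ge k$, and $\Delta_{k+1}\ge m^{i^2/2}\epsilon/(16m)$. Hence, for an
absolute constant $C_1$, the total is at most
\[
\sum_{i=0}^Jm^{C_1(1+i)}
\Bigl(1+\sigma_r^2+m^{-i^2}\frac{\sigma_*^2}{\epsilon^2}\Bigr).
\]
The exponent $C_1(1+i)-i^2$ is bounded above by an absolute constant.
Together with (\ref{eq:J}), this proves (\ref{eq:main}).

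\emph{Memory.} Put $w_j=n\log\Gamma_j$, so that $\sum_jw_j=O(n\ell)$ by
(\ref{eq:J}). The record and the center of phase $j$ take $O(w_j)$ bits. We
store its level through the integer
$(t_j-t_{j+1})/\Delta_{j+1}\le8m\Theta_j$, and we rebuild $t_{j+1}$ from these
integers whenever a test is run. The stored data thus take $O(n\ell)$ bits.

Consider a computation of $\Psi_j$ at a short vector. While it applies $T_i$,
it holds $O(w_i+\dots+w_j)$ bits, including the workspace for an entry of
$T_i$. Its only recursive calls are to $\Psi_i$, at vectors that are short for
$\Gamma_i$. Along a stack of calls $j>i>i'>\cdots$, each $w_k$ is therefore
counted at most twice. Only one test is running at any time, and it needs
$O(n\ell)$ bits. The whole workspace is $O(n\ell)$.

\emph{Probability.} Consider the run in which every wrong answer of \Test\ is
replaced by a correct one. In each phase of this run, a call of \Ctr\ or \Rnd\
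is the first to fail with probability at most
$3m^{-2}+9m\log_2\Theta_j/\Gamma_j\le4m^{-2}$. Since $J+1\le m$, the total is
at most $1/20$. Before any such failure, the recursion above with $F_j=1$
bounds the number of tests by $m^{O(1+J)}=2^{O(\ell)}$. By
Lemma~\ref{lem:test}, we can arrange that one of these tests needs correction
with probability at most $1/20$.
\end{proof}

\paragraph{Remarks:}
\begin{itemize}
\item The term of order $\epsilon^{-2}$ involves only the noise level at the
optimum. It vanishes for multiplicative noise with $f^*=0$. In neither noise
model is there a floor on the attainable accuracy.
\item With $O(n^2\ell)$ bits, one can store $\Psi_j$ explicitly, so that
$E_j=0$. Lemma~\ref{lem:inv} remains valid with $\Theta_j=m^{17}$ for all $j$,
in which case there are $O(\ell)$ phases. The same proof then gives
$m^{O(1)}(1+\sigma_r^2+\sigma_*^2/\epsilon^2)$ evaluations.
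\end{itemize}

\section{Multiplicative Noise: The Lower Bound}\label{sec:lower}

We now show that the second term of (\ref{eq:main}) has the right form. We use
the noise law from the experiments of \cite{CW}. It satisfies
Assumption~\ref{ass:noise} with $\sigma_a=0$ and $\sigma_r=a/\sqrt3$.

\begin{assumption}[Assumption about multiplicative $\nu$]\label{ass:unif}
The response at $x\in\R^n$ is $f(x)(1+\nu)$, where $\nu$ is uniform on
$[-a,a]$, $0<a<1$, and is drawn independently for each evaluation.
\end{assumption}

The hard function is a sum of layers at widely separated scales. Layered
instances with nested time windows were used by Blanchard \cite{Blanchard} for
separation oracles, and sums of this kind appear in \cite{BSLS}. The principle
that a small memory cannot hold many independent near-null vectors of a random
matrix is due to Marsden et al.\ \cite{MSSV}. Here it is the noise that hides
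each layer behind the preceding one.

Fix an algorithm with $M$ bits that makes $N$ evaluations. We count its output
as one more query and put $N_1=N+1$. For an integer $P\ge1$, let
$d=\lfloor n/(4P)\rfloor$, and let $A_1,\dots,A_P$ be independent
$d\times(n+1)$ standard Gaussian matrices. Writing $\bar x=(x,\frac18)$, define
\begin{equation}\label{eq:hard}
f(x)=\frac1{8n}\sum_{p=1}^P\lambda^{2(p-1)}\|A_p\bar x\|^2,\qquad
\lambda=\frac{a}{n^3N_1}.
\end{equation}
Stack the $A_p$ into one matrix. Let $\mathcal G$ be the event that this matrix
has norm at most $2\sqrt n$ and that the submatrix formed by its first $n$
columns has all singular values at least $\sqrt n/4$. By
Lemma~\ref{lem:known}(e), $\Prob(\mathcal G)\to1$ as $n\to\infty$. On
$\mathcal G$, the least-norm solution of $A_1\bar x=\dots=A_P\bar x=0$ lies in
$B$, and $f$ belongs to the class
\[
\mathcal Q=\bigl\{f:\R^n\to[0,\infty)\text{ convex quadratic}:\
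\|\nabla^2f\|\le1,\ \min_Bf=0,\ \max_Bf\le1\bigr\}.
\]
We bound the probability of success over the matrices and the noise for every
fixed value of the seed. We may thus treat the algorithm as deterministic.
Throughout, we assume that $n\ge2^{16}$ and $d\ge16$.

\subsection{Noise and Hidden Layers}

A sequence of vectors $w_1,\dots,w_k$ is a \emph{chain} for a matrix $A$ if
\[
\|Aw_i\|<n^{-1}\dist\bigl(w_i,\spn\{w_1,\dots,w_{i-1}\}\bigr),
\qquad i=1,\dots,k.
\]
A \emph{window} $X$ is a set of consecutive times. For $p\ge1$, let $r_p(X)$ be
the length of the longest subsequence of the vectors $\bar x$ queried during
$X$ that is a chain for $A_p$. Put $r_0(X)=|X|$. A subsequence of a chain is a
chain, so $r_p$ is subadditive when a window is split into smaller windows.

\begin{lemma}\label{lem:chain}
Let $1\le k\le r\le d/2$. A $d\times r$ standard Gaussian matrix $Z$ has a
chain of length $k$ with probability at most $2^{-kd}$.
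\end{lemma}

\begin{proof}
By Hadamard's inequality, $Z$ multiplies the $k$-dimensional volume spanned by
a chain by less than $n^{-k}$. Hence the product of the $k$ smallest singular
values of $Z$ is less than $n^{-k}$. The sum of the $k\times k$ principal
minors of $(Z^TZ)^{-1}$ is the $k$th elementary symmetric function of its
eigenvalues, so it exceeds $n^{2k}$. There are at most $n^k$ such minors, and
one of them must exceed $n^k$.

Fix a minor, and order the columns of $Z$ so that its $k$ indices come last.
The reciprocal of the minor is the product of the last $k$ squared
Gram--Schmidt lengths. These are independent chi-squared variables, each with
at least $d/2$ degrees of freedom. For $v\ge d/2$ and $s=\lceil d/8\rceil$, we
have $\E(\chi_v^2)^{-s}=\prod_{i=1}^s(v-2i)^{-1}\le1$. By Markov's inequality,
the minor exceeds $n^k$ with probability at most $n^{-kd/8}$. A union bound
gives $n^{k-kd/8}\le n^{-kd/16}\le2^{-kd}$.
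\end{proof}

The next lemma says that a chain for one layer can be produced only by
querying a much longer chain for the layer before it.

\begin{lemma}\label{lem:window}
Fix a window $X$, a layer $p\ge1$, and an integer $1\le k\le d/4$. Suppose that
the state at the start of $X$ ranges over a fixed set of at most $2^{M'}$
values. Then
\begin{equation}\label{eq:window}
\Prob\bigl(\mathcal G,\ r_{p-1}(X)\le d/4,\ r_p(X)\ge k\bigr)
\le\frac{4|X|}{n^{3/2}N_1}+2^{M'}N_1^k\,2^{-kd}.
\end{equation}
\end{lemma}

\begin{proof}
We define a simulated run of the window from any given state. It maintains a
subspace $V\subseteq\R^{n+1}$, initially $\{0\}$, and handles a query $x$ in
two steps.
\begin{enumerate}
\item If $p=1$, or if $\|A_{p-1}\bar x\|<n^{-1}\dist(\bar x,V)$, add $\bar x$
to $V$. Abandon the run if this would make $\dim V>d/4$.
\item Return $\hat f(x)(1+\nu)$. Here $\hat f(x)$ is given by (\ref{eq:hard})
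with $A_p\bar x$ replaced by $A_p\Pi_V\bar x$, where $\Pi_V$ is the orthogonal
projection onto $V$.
\end{enumerate}
For $p\ge2$, the vectors added to $V$ form a chain for $A_{p-1}$. Hence, for
every $p$, a sequence of queries with $r_{p-1}(X)\le d/4$ does not cause the
run to be abandoned.

\emph{The simulation is accurate.} If $\bar x$ is added to $V$, then
$\hat f(x)=f(x)$. Otherwise $\dist(\bar x,V)\le n\|A_{p-1}\bar x\|$. On
$\mathcal G$, the triangle inequality then gives
\[
\Bigl|\sqrt{\hat f(x)}-\sqrt{f(x)}\Bigr|
\le\frac{\lambda^{p-1}\cdot2\sqrt n\cdot n\|A_{p-1}\bar x\|}{\sqrt{8n}}
\le2\lambda n^{3/2}\sqrt{f(x)} .
\]
Thus $|\hat f(x)-f(x)|\le4\lambda n^{3/2}\max\{\hat f(x),f(x)\}$. For
$F\ge F'>0$, the laws of $F(1+\nu)$ and $F'(1+\nu)$ are at total variation
distance at most $(F-F')/(aF)$. The true and simulated responses can therefore
be coupled to agree except with probability
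$4\lambda n^{3/2}/a=4/(n^{3/2}N_1)$. We apply this coupling at each query,
conditionally on the matrices and on the true state at the start of $X$. This
accounts for the first term of (\ref{eq:window}).

\emph{The simulation rarely finds a chain.} Fix a starting state, a set of $k$
times in $X$, the noise variables of the simulation, and all matrices other
than $A_p$. The simulated run depends on $A_p$ only through products
$A_pv_1,A_pv_2,\dots$, where the $v_i$ are orthonormal and each $v_i$ is
determined by the earlier products. When the run ends, extend this sequence to
$\lfloor d/2\rfloor$ orthonormal vectors. If the run was not abandoned, do so
in such a way that their span contains the vectors $\bar x$ queried at the $k$
chosen times.

By rotation invariance, each product is standard Gaussian conditionally on the
earlier ones (compare \cite{BHSW}). The products thus form a standard Gaussian
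matrix $Z$. If the chosen queries are a chain for $A_p$, then their coordinates
in the basis $(v_i)$ are a chain for $Z$. By Lemma~\ref{lem:chain}, this has
probability at most $2^{-kd}$. A union bound over the starting state and the
$k$ times gives the second term of (\ref{eq:window}).
\end{proof}

\subsection{Convergence Rate Analysis}

Applying Lemma~\ref{lem:window} to nested windows shows that each layer
multiplies the number of evaluations by a power of $n$.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$, and let $n$ be sufficiently large in terms of $\alpha$.
Let $\exp(-n^{\alpha/3})\le\epsilon\le n^{-25}$, let $\Lambda$ be given by
(\ref{eq:Lambda}), and let Assumption~\ref{ass:unif} hold with
$a\ge e^{-\Lambda}$. Suppose that a randomized algorithm with at most
$n^{2-\alpha}$ bits makes $N$ evaluations, anywhere in $\R^n$. If, for every
$f\in\mathcal Q$, it returns a point $x$ with $f(x)\le\epsilon$ with
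probability at least $1/2$, then
\[
N+1\ge\exp(\alpha\Lambda/20).
\]
\end{theorem}

\begin{proof}
Take $M=\lfloor n^{2-\alpha}\rfloor$ and
\[
P=\Bigl\lfloor\frac{\Lambda}{5\log n}\Bigr\rfloor,\qquad
k=\Bigl\lceil\frac{4M}{d}\Bigr\rceil,\qquad
b=\Bigl\lfloor\frac{d}{4k}\Bigr\rfloor .
\]
The range of $\epsilon$ gives $1\le P\le n^{\alpha/6}$. For large $n$, it
follows that $d\ge n^{1-\alpha/6}/8$, that $k\le33n^{1-5\alpha/6}$, and that
$b\ge n^{\alpha/2}$. Since $n^{\alpha P/2}\ge\exp(\alpha\Lambda/20)$, it
suffices to rule out $N_1\le n^{\alpha P/2}$. Assume this inequality. Then
$N_1\le b^P$ and $N_1\le2^{d/8}$.

For $p=0,\dots,P$, split $\{1,\dots,N_1\}$ into consecutive \emph{$p$-windows}
of length $b^p$, the last of which may be shorter. There is a single
$P$-window, and it starts from the fixed initial state. Apply
Lemma~\ref{lem:window} to it with layer $P$, chain length $1$, and $M'=0$. For
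$1\le p<P$, apply the lemma to every $p$-window with layer $p$, chain length
$k$, and $M'=M$. In each case the second term of (\ref{eq:window}) is at most
$2^{-d/2}$. The probability that any of these events occurs is therefore at
most
\[
4Pn^{-3/2}+PN_12^{-d/2}=o(1).
\]

Suppose that $\mathcal G$ holds and that none of these events occurs. Every
$0$-window has $r_0=1\le k$. If every $(p-1)$-window has $r_{p-1}\le k$, then
subadditivity gives $r_{p-1}(X)\le bk\le d/4$ for every $p$-window $X$. For
$p<P$, this forces $r_p(X)<k$. By induction we reach $p=P$, where it forces
$r_P(X)=0$. In particular, the output $x$ satisfies
$\|A_P\bar x\|\ge\|\bar x\|/n\ge1/(8n)$, and so
\[
f(x)\ge\frac{\lambda^{2(P-1)}}{512n^3}\ge\lambda^{2P}.
\]
We have $\log(1/a)\le\Lambda$, $\log n\le\Lambda/5$, and
$\log N_1\le\Lambda/10$. Hence $\log(1/\lambda)\le2\Lambda$, and
\[
f(x)\ge e^{-4P\Lambda}\ge\epsilon^{4/5}>\epsilon .
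\]
Thus the probability that $\mathcal G$ holds and the algorithm succeeds is
$o(1)$, uniformly in the seed. By hypothesis, its average over the seed is at
least $\Prob(\mathcal G)/2$. This is a contradiction for large $n$.
\end{proof}

The two theorems determine the complexity up to the constant in the exponent.

\begin{corollary}\label{cor:tight}
Let $\alpha$, $n$, $\epsilon$ and the noise be as in Theorem~\ref{thm:lower},
and let $Cn\log(1/\epsilon)\le M\le n^{2-\alpha}$. Let $N^*$ be the least
number of evaluations with which an algorithm with $M$ bits reaches accuracy
$\epsilon$, with probability at least $9/10$, for every continuous convex
$f:B\to[0,1]$ with $f^*=0$. Then
\[
\frac{\alpha}{20}\sqrt{\log n\,\log(1/\epsilon)}\ \le\ \log(N^*+1)\ \le\
C\sqrt{\log n\,\log(1/\epsilon)} .
\]
The same bounds hold if $f$ is restricted to $\mathcal Q$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, note that
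$\sigma_*=0$, $\sigma_r\le1$, $\ell=O(\log(1/\epsilon))$, $m=O(n)$, and
$\log n\le\Lambda$. Apply Theorem~\ref{thm:upper}, and stop \RAPS\ when the
budget (\ref{eq:main}) is used up.
\end{proof}

\paragraph{Remark:} The lower bound depends on the presence of noise. It says
nothing about exact function values, and we do not determine the complexity
when the relative noise level is far below $e^{-\Lambda}$.

\section{Appendix}

This appendix supplies the three subroutines used in Section~\ref{sec:upper}.
The functions $\exp$ and $\Phi^{-1}$ are needed only to $O(\log\Gamma)$
digits. Power series and bisection compute them in $O(\log\Gamma)$ bits of
workspace.

\subsection*{Centering}

We use the grid walk of Applegate and Kannan \cite{ApK}.

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Let $\bar c$ be the centroid of $S$, and let $Y$ have density proportional to
$e^{-U}$. The identity
$e^{-U(y)}=\int_0^\infty e^{-r}\mathbf 1\{y\in rS\}\,dr$ gives
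$\E Y=(n+1)\bar c$, and homogeneity gives $\E e^{U(Y)/2}=2^n$. Let $\pi$ be the
law of $Y$ conditioned on the cube $[-\Gamma,\Gamma]^n$. Since
$\|Y\|\le U(Y)$, the conditioning changes the mean by at most $\Gamma^{-2}$.

Tile the cube by cells of side $h=\Gamma^{-5}$. Let $\pi_h$ give each cell a
mass proportional to the value of $e^{-U}$ at its center. On one cell, $U$
varies by at most $\sqrt n\,\Gamma^{-4}$. The masses of a cell under $\pi$ and
$\pi_h$ therefore agree up to a factor $1+O(\sqrt n\,\Gamma^{-4})$.

Run the lazy nearest-neighbor Metropolis walk for $\pi_h$. Consider an
interior facet of a cell of mass $p$. The probability flow through the facet
is at least $p/(8n)$, and the integral of the density of $\pi$ over it is at
most $2p/h$. By Lemma~\ref{lem:known}(c), the conductance is at least
$h/(64n^{3/2}\Gamma)\ge\Gamma^{-7}$. A cell that touches the origin has mass at
least $\frac12(2\Gamma^6)^{-n}$. By Lemma~\ref{lem:known}(d), $\Gamma^{15}$
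steps from this cell bring the walk within total variation distance
$\Gamma^{-4}$ of $\pi_h$. The expected center of the final cell is then within
$1/(4\Gamma)$ of $\E Y$.

Average the results of $\Gamma^6$ independent walks. By Chebyshev's
inequality, the average is within $1/(2\Gamma)$ of $\E Y$, except with
probability $16n\Gamma^{-2}$. Using readings and short random numbers changes
the law of each of the $\Gamma^{21}$ steps by $O(\Gamma^{-30})$ in total
variation. The total failure probability is thus at most $1/\Gamma$.

Divide the average by $n+1$ and round it to multiples of $\Gamma^{-2}$. The
result $\hat c$ satisfies $\|\hat c-\bar c\|\le1/((n+1)\Gamma)$. Since
$S-S\supseteq(2/\Gamma)B$, we have $\hat c-\bar c\in(S-S)/(2n+2)$. By
Lemma~\ref{lem:known}(b), $\hat c$ is $(2n+2)$-central, and hence $m$-central.
Only the current cell, a running sum and counters are stored.
\end{proof}

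\subsection*{Computing the Anchor}

The anchor is found by the Gaussian random search of \cite{NS,CW}, with large
batches.

\begin{lemma}\label{lem:gd}
Let $U$ be a $\Gamma$-gauge. With $\Gamma^{O(1)}$ readings and
$O(n\log\Gamma)$ bits, one can compute a short vector within $\Gamma^{-9}$ of
the anchor (\ref{eq:anchor}), except with probability $1/\Gamma$.
\end{lemma}

\begin{proof}
By (\ref{eq:smooth}), the Hessian of the objective in (\ref{eq:anchor}) lies
between $\Gamma I$ and $2\Gamma^2I$. An exact gradient step with stepsize
$1/(2\Gamma^2)$ therefore contracts the distance to $x(z)$ by the factor
$1-1/(2\Gamma)$. Take $\Gamma^2$ such steps from $0$. In each step, estimate
$\nabla U_\mu$ by averaging $\Gamma^{25}$ new samples of the first expression
in (\ref{eq:smooth}). One sample has second moment at most
$\Gamma^2(n+4)^2\le\Gamma^3$. By Chebyshev's inequality, all the averages are
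within $\Gamma^{-9}$ of their means, except with probability $\Gamma^{-2}$.

Except with a further probability $\Gamma^{-2}$, the vector $z$ and all the
sampled directions have norm at most $\sqrt\Gamma$. Then $\|x(z)\|\le\Gamma$ by
(\ref{eq:small}). Using readings and rounding all vectors to short ones
changes a step by less than $\Gamma^{-11}/2$. Each step is thus within
$\Gamma^{-11}$ of an exact step. The iterates remain in $3\Gamma B$, and the
final error is at most $\Gamma e^{-\Gamma/2}+2\Gamma^{-10}\le\Gamma^{-9}$.
\end{proof}

\subsection*{Determinants in Linear Memory}

Modular arithmetic is a known way to do exact linear algebra in small space;
faster randomized methods are given in \cite{LNY}. The following simple version
is enough for us.

\begin{lemma}\label{lem:det}
The determinant of an integer matrix of order at most $n$, with entries of
size $\Gamma^{O(1)}$, can be computed with $O(n\log\Gamma)$ bits and
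$(n\log\Gamma)^{O(1)}$ accesses to its entries.
\end{lemma}

\begin{proof}
Call the matrix $G$, and let $p>n$ be a prime of size $(n\log\Gamma)^{O(1)}$.
For each $i$ in turn, compute $Ge_i,G^2e_i,\dots,G^ne_i$ modulo $p$, keeping
only two vectors at a time. This yields $\tr G^k$ modulo $p$ for all $k\le n$.
Newton's identities then give $\det G$ modulo $p$, since they divide only by
integers up to $n$. By Hadamard's inequality, $\det G$ has $O(n\log\Gamma)$
bits. It is therefore determined by its residues modulo the first
$O(n\log\Gamma)$ primes above $n$. We combine these residues one at a time by
the Chinese remainder theorem, which takes $O(n\log\Gamma)$ bits if we stop
once the product of the primes exceeds twice Hadamard's bound.
\end{proof}

\end{document}
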